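# A Rigidity Theorem for Exponential-Family Occupancies in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Function-space reward updates for reverse-KL Inverse Reinforcement Learning (IRL) have been explained as natural-gradient steps, under the assumption that occupancies form an exponential family in the $d$ reward features. We ask what this assumption implies about the underlying MDP, and show that it makes the dynamics flat. The achievable feature expectations are the intersection of the feature polytope with an affine subspace, and every member of the family whose mean lies in that subspace is an occupancy. As a consequence, IRL can be solved exactly. If the subspace has dimension $k$, then $\min\{k,d-k\}$ calls to an RL solver suffice, whatever the horizon, conditioning or number of states, and $\min\{k,d-k-1\}$ calls are necessary. The subspace is also the range of a projection determined by the expert's trajectories, so $n$ demonstrations recover the optimal reward at rate $n^{-1/2}$ without any RL. Finally, we determine when the assumption holds. For every transition kernel whose states can all be steered, and almost every initial distribution, it holds exactly when the features span all state functions and their one-step predictions.

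## 1 Introduction

Reverse-KL IRL seeks a reward whose soft-optimal policy balances causal entropy against closeness to the expert's occupancy. An effective way to find this reward is to mix the current reward repeatedly with the expert-to-agent log density ratio (Arenz et al., 2016; Diwan et al., 2026b). Diwan et al. (2026a) identify this update as a dual gradient, preconditioned by the average Fisher information along an e-geodesic. Their analysis assumes that the occupancies lie in an exponential family whose sufficient statistics are the reward features.

This looks like an ordinary assumption on a density model. However, an occupancy must also satisfy one flow equation per state, and the family may have far fewer parameters than there are states. We therefore ask which MDPs can satisfy the assumption, and how hard IRL is in those that do. Our starting point is the following observation:

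> *A member of an exponential family can lose support only as its mean approaches the boundary of the feature polytope. If the soft-optimal occupancies belong to the family, the dynamics can therefore impose linear equations on feature expectations, but no inequalities.*

In a general MDP, observed feature expectations can only be interpolated, by mixing policies. Under the assumption they can also be extrapolated, and an explicit policy realises the extrapolated point. Everything that IRL needs to know about the environment is then one affine subspace.

**Original Contributions.** The existing guarantees in this setting are one-step contraction bounds and a sublinear rate up to a residual (Diwan et al., 2026a, Proposition 3.11 and Theorem 6.6). We obtain an exact solution with an essentially optimal number of RL calls.

- In Section 3, we prove that exponential-family occupancies are flat. We also characterise the admissible features for almost every initial distribution.
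- In Section 4, we give a reward update that terminates at the exact optimum. We then show that the expert's trajectories already determine this optimum.
- In Section 6, we show that our call count is optimal to within one call, even among randomised algorithms. We also bound the error of IRL from demonstrations alone.

## 2 Background

**Notation.** We write $C^\circ$ for the interior of a set, $\operatorname{aff}$ for the affine hull and $\|\cdot\|$ for the Euclidean or operator norm. Functions of the state are also regarded as functions of state-action pairs.

**Preliminaries.** The MDP has finite state and action spaces $\mathcal S,\mathcal A$, initial distribution $p_0$, kernel $P$ and discount $\gamma\in(0,1)$. Let $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$. The normalised discounted occupancies form the polytope $K$ of nonnegative solutions of
$$\sum_a\rho(s',a)=(1-\gamma)p_0(s')+\gamma\sum_{s,a}P(s'|s,a)\rho(s,a).\tag{1}$$
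Each $\rho\in K$ is generated by the policy $\rho(a|s)$. For any state-action distribution, let $\mathcal H(\rho)=-\mathbb E_\rho\log\rho(a|s)$. This function is continuous and concave. The soft-optimal occupancy $\rho^r$ maximises $\mathbb E_\rho[r]+\mathcal H(\rho)$ over $K$. Its policy and soft value satisfy
$$\log\pi^r=r+\gamma PV^r-V^r.\tag{2}$$

**Exponential Families.** Let $\psi:\mathcal S\times\mathcal A\to\mathbb R^d$ be features whose convex hull $C$ has nonempty interior. Let $W$ be the span of their coordinates and the constant function. We write
$$q_\phi=\exp(\phi^\top\psi-A(\phi)),\qquad \mu(\phi)=\nabla A(\phi),\qquad F(\phi)=\nabla^2A(\phi)\succ0 .$$
The mean map $\mu$ has an analytic inverse $x\mapsto\phi(x)$ on $C^\circ$. The conditional of $q_\phi$ is the log-linear policy $\pi_\phi(a|s)\propto\exp(\phi^\top\psi(s,a))$. For the reward $r_\theta=\theta^\top\psi$, we denote the soft-optimal occupancy by $\rho^\theta$ and its feature expectation by $x^\theta$.

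**IRL by Reverse-KL Divergence Minimisation.** Given an expert occupancy $\rho_E=q_{\phi_E}$ with mean $x_E$, and $\beta>0$, the objective and its dual are
$$\begin{aligned}
\mathcal J(\rho)&=\mathcal H(\rho)-\beta\,\mathrm{KL}(\rho\|\rho_E),\\
\mathcal G(\theta)&=\max_{\rho\in K}\{\mathbb E_\rho[r_\theta]+\mathcal H(\rho)\}+\beta A(\phi_E-\theta/\beta)-\beta A(\phi_E).
\end{aligned}$$
The goal is the minimiser $\theta^\star$ of $\mathcal G$, and we put $\phi^\star=\phi_E-\theta^\star/\beta$. For finite $\beta$, the optimal occupancy generally differs from the expert's, and $\theta^\star$ depends on the dynamics. In these coordinates the function-space update is
$$\theta\leftarrow(1-\epsilon)\theta+\epsilon\beta\big(\phi_E-\phi(x^\theta)\big).\tag{3}$$

## 3 The Geometry of Exponential-Family Occupancies

### 3.1 Assumptions

**Assumption 3.1 (EF Occupancies).**

- **(A)** $\rho_E=q_{\phi_E}$ is the occupancy of a stationary policy.
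- **(B)** $\rho^\theta$ belongs to the family $\{q_\phi\}$ for all $\theta$ in a set of positive Lebesgue measure.

Diwan et al. (2026a, Assumption 3.1) state the agent's condition for the iterates of the algorithm. Part (B) follows if their condition holds with positive probability for an initial reward drawn from a density.

Let $\mathcal F=\{\mathbb E_\rho\psi:\rho\in K\}$ be the set of achievable feature expectations. Write its affine hull as $L=x_E+T$, where $T$ is a linear subspace. We call $k=\dim T$ the *control dimension*. The parameters in $T^\perp$ give every policy the same return and are the potential-shaping directions (Ng et al., 1999). Reward parameters are thus identifiable from their policies exactly when $k=d$.

We also define, on $C^\circ$,
$$h(x)=\mathcal H(q_{\phi(x)}),\qquad j(x)=h(x)-\beta\,\mathrm{KL}(q_{\phi(x)}\|\rho_E).$$
Both functions are analytic, and neither involves $P$, $p_0$ or $\gamma$.

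### 3.2 Occupancy Analysis

**Theorem 3.2 (Flatness).** *Under Assumption 3.1:*

1. *Every $\rho^\theta$ belongs to the family, and $\mathcal F=C\cap L$.*
2. *The distribution $q_\phi$ is an occupancy if and only if $\mu(\phi)\in L$. It is then the occupancy of $\pi_\phi$ and is soft-optimal for a linear reward.*
3. *The function $h$ is concave on $C^\circ\cap L$, and $x^\theta$ is the unique maximiser of $\theta^\top x+h(x)$ on this set.*

Within the family, the $|\mathcal S|$ flow equations collapse to $d-k$ linear equations on the mean. *Two MDPs that satisfy the assumption with the same features and the same subspace $L$ have the same soft-optimal policy and occupancy for every linear reward.*

There are MDPs satisfying the assumption with exponentially fewer features than states (Appendix A). The next result shows that such compression requires a special initial distribution. Let $\tau_s\ge0$ be the first time at which state $s$ is visited, and put
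$$\eta_s^\pi(s')=\mathbb E_\pi[\gamma^{\tau_s}\mid s_0=s'].$$
We call $s$ *steerable* if the vector $\eta_s^\pi$ is not the same for all stationary policies.

**Theorem 3.3 (Admissible Features).** *Fix any $P$ and $\gamma$. For almost every $p_0$ in the simplex, the following statements hold simultaneously for all feature maps.*

1. *Assumption 3.1(B) implies that $W$ contains the indicator of every steerable state.*
2. *If all states are steerable, Assumption 3.1(B) holds if and only if*
$$W\supseteq\mathbb R^{\mathcal S}+P\,\mathbb R^{\mathcal S}.$$

In the second case, the least admissible $d$ lies between $|\mathcal S|-1$ and $2|\mathcal S|-2$. No genericity is required of the kernel, so the theorem covers gridworlds as well as factored and low-rank dynamics. It also covers features that are learnt after $P$ and $p_0$ have been fixed.

#### 3.2.1 Connection to e-Geodesics

By Theorem 3.2, the m-geodesic within the family between two of its occupancies consists entirely of occupancies. The e-geodesic, along which the Fisher information is averaged in (3), behaves differently.

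**Proposition 3.4 (Realisable e-Geodesics).** *Let $\rho,\rho'$ be positive occupancies of any MDP. If $\rho_t\propto\rho^{1-t}(\rho')^t$ is an occupancy for infinitely many $t$, then $\rho'/\rho$ takes at most $|\mathcal A|$ values. In particular, if Assumption 3.1 holds and $k=d$, then $\psi$ takes at most $|\mathcal A|$ distinct values.*

Any richer feature map that satisfies the assumption must therefore contain unidentifiable directions.

#### 3.2.2 Connection to Direct Optimisation

Diwan et al. (2026a) compare their average Fisher matrix $H$ with the average dual Hessian $\bar H$, which would reach $\theta^\star$ in one step. At the optimum, these matrices are $F(\phi^\star)$ and $\nabla^2\mathcal G(\theta^\star)$.

**Proposition 3.5 (Spectral Gap).** *Under Assumption 3.1, at the optimum, $\beta H^{-1}\bar H$ has eigenvalue $1$ with multiplicity $d-k$. All its other eigenvalues are at least $1+\beta$. If $0<k<d$, the Jacobian of (3) at $\theta^\star$ has spectral radius at least $\beta/(2+\beta)$ for every $\epsilon$.*

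Tuning a constant step size therefore leaves a linear local rate, which is slow for large $\beta$.

## 4 Exact Reward Updates

The learner knows $\psi$, $\phi_E$ and $\beta$, and can compute exactly with the family $\{q_\phi\}$. It does not know the kernel. An *RL call* takes $\theta$ and returns $x^\theta$, or equivalently $\rho^\theta$. One iteration of (3) uses one call. Assumption 3.1 is in force throughout this section.

### 4.1 Reward Update Analysis

We take the function-space step with $\epsilon=1$, but evaluate it at the best point in the affine hull of the feature expectations seen so far. Starting from $L^{(0)}=\{x_E\}$, let
$$\begin{aligned}
x^{(i)}&=\arg\max_{x\in C^\circ\cap L^{(i)}}j(x),\\
\theta^{(i)}&=\beta\big(\phi_E-\phi(x^{(i)})\big),\\
L^{(i+1)}&=\operatorname{aff}\big(L^{(i)}\cup\{x^{\theta^{(i)}}\}\big).
\end{aligned}\tag{4}$$
The first line is a concave maximisation in at most $i$ variables and does not use the environment.

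**Theorem 4.1 (Finite Termination).** *The iteration (4) is well defined. The policy $\pi_{\phi(x^{(i)})}$ has objective value $j(x^{(i)})$, which is nondecreasing in $i$. If $L^{(i+1)}=L^{(i)}$, then $\theta^{(i)}=\theta^\star$. In particular, $\theta^{(k)}=\theta^\star$, and this iterate is computed from at most $k$ RL calls.*

Each call also reveals a normal vector to $L$.

**Theorem 4.2 (Two-Sided Identification).** *For every $\theta$, we have $\theta+\nabla h(x^\theta)\in T^\perp$. For $d-k$ independent draws of $\theta$ from any density, these vectors almost surely span $T^\perp$. Hence, if $k$ is known, $\theta^\star$ can be computed almost surely from*
$$\min\{k,d-k\}\le d/2$$
*RL calls. If $k$ is unknown, one further call suffices.*

With tabular features, Assumption 3.1 only requires a positive expert occupancy, and $d-k=|\mathcal S|-1$. In every such MDP, $|\mathcal S|-1$ calls therefore suffice, regardless of the number of actions.

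### 4.2 Reward Updates without Policy Search

If expert trajectories are available, they can replace the RL calls. Let $\psi_t=\psi(s_t,a_t)$ and $\bar\psi_t=\psi_t-\mathbb E_{a\sim\pi_{\phi_E}(\cdot|s_t)}\psi(s_t,a)$. Define the lagged feature covariance
$$B=(1-\gamma)\,\mathbb E_{\pi_{\phi_E}}\sum_{0\le u\le t}\gamma^t\,\psi_t\bar\psi_u^\top.\tag{5}$$

**Theorem 4.3 (Expert Projector).** *The matrix $\Pi=BF(\phi_E)^{-1}$ satisfies $\Pi^2=\Pi$ and has range $T$. Thus $k=\operatorname{tr}\Pi$. The pair $(\phi_E,B)$ determines $\theta^\star$ and the soft-optimal policy of every linear reward.*

*The local geometry at the expert thus determines the whole problem.* The identity $\Pi^2=\Pi$ is also a necessary condition for Assumption 3.1 that can be checked from demonstrations.

## 5 Related Work

**Function-Space Updates & Rates in IRL.** Arenz et al. (2016) introduced (3) and applied it with Gaussian distributions and linearised dynamics. Diwan et al. (2026b) combined it with trust-region policy search, and Diwan et al. (2026a) gave the geometric analysis that prompted our question. General tools such as relative smoothness (Lu et al., 2018) or cutting planes give call counts that grow with the desired accuracy. We know of no earlier finite-termination theorem or exact query lower bound for this problem.

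Schlaginhaufen and Kamgarpour (2026) prove $n^{-1/2}$ parameter rates for min-max IRL when the MDP is available. They also relate the Hessian of the soft value to feature advantages and its kernel to shaping, two facts whose discounted versions we use in Proposition 3.5. Theorem 6.3 below needs no access to the MDP, but concerns the reverse-KL objective and requires Assumption 3.1.

**Occupancy Geometry.** Neu et al. (2017), Müller and Montúfar (2024) and Milosevic et al. (2026) study the conditional-entropy geometry of the full occupancy polytope. The last of these also considers exponential-family policies. Our assumption is different because it constrains the state marginal too. Models that are both e-flat and m-flat in the simplex were classified by Nagaoka (2017) and Ohara and Ishi (2018). The splitting into level sets in Proposition 3.4 belongs to that line of work.

**Relaxations & Finite Methods.** Replacing the flow equations by a few moment equations goes back to Schweitzer and Seidmann (1985). Such relaxations are known to be exact in special models, including the semidefinite formulation of linear-quadratic control (see Cohen et al., 2018) and linear MDPs with suitable core sets (Neu and Okolo, 2023). Theorem 3.2 derives exactness from the form of the occupancies alone.

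The update (4) resembles simplicial decomposition (von Hohenbalken, 1977) and apprenticeship learning (Abbeel and Ng, 2004). Those methods optimise over the convex hull of past solutions, whereas flatness permits the affine hull. Our lower bound conditions a random matrix on past matrix-vector products, as in Braverman et al. (2020).

## 6 Complexity Analysis

We first show that the call count of Section 4 cannot be substantially improved.

**Theorem 6.1 (RL Call Lower Bound).** *Fix $\gamma$, $\beta$ and integers $1\le k\le d-2$. There is a distribution over MDPs with common $\mathcal S,\mathcal A,p_0,\psi$ and $\rho_E$, all satisfying Assumption 3.1 with $d$ features and control dimension $k$, with the following property. Every adaptive randomised algorithm making fewer than $\min\{k,d-k-1\}$ RL calls outputs $\theta^\star$ with probability zero.*

For $k<d/2$, the deterministic update (4) is therefore exactly optimal. For larger $k$, Theorem 4.2 is within one call of optimal.

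We next consider finite data, under a curvature condition similar to Assumption 3.3(B) of Diwan et al. (2026a). As in their analysis, $\phi_E$ is given.

**Assumption 6.2 (Bounded Domain & Curvature).** We have $\|\psi\|\le1$ and $\|\phi_E\|,\|\phi^\star\|\le R-1$. Moreover, $F(\phi)\succeq mI$ for some $m>0$ whenever $\|\phi\|\le R$.

For each of $n$ independent demonstrations, draw independent times $u,t$, each with law $(1-\gamma)\gamma^i$ on $i\ge0$. Let $B_n$ be the average of $\psi_{u+t}\bar\psi_u^\top/(1-\gamma)$, and let $\Pi_n=B_nF(\phi_E)^{-1}$. Put $g(\phi)=\nabla j(\mu(\phi))$ and $\Gamma=9R(1+\beta)/m^2$. For a matrix $Q$, define the optimality residual
$$e_Q(\phi)=\max\left\{\tfrac12\|(I-Q)(\mu(\phi)-x_E)\|,\ \tfrac1\Gamma\|Q^\top g(\phi)\|\right\}.$$
Let $\phi_n$ minimise $e_{\Pi_n}$ over $\|\phi\|\le R-1$, and output $\theta_n=\beta(\phi_E-\phi_n)$.

**Theorem 6.3 (IRL from Demonstrations Alone).** *Suppose Assumptions 3.1 and 6.2 hold, and let*
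$$\varepsilon_n=\frac{2\big(1+\sqrt{2\log(1/\alpha)}\big)}{(1-\gamma)\sqrt n}.$$
*If $4\varepsilon_n<m^2$, then with probability at least $1-\alpha$,*
$$\|\theta_n-\theta^\star\|\le\frac{63R(1+\beta)}{m^5}\,\varepsilon_n .$$

The bound involves neither $|\mathcal S|$ nor $|\mathcal A|$, and the estimator never interacts with the environment.

## 7 Discussion & Limitations

Diwan et al. (2026a) propose using the expert's information geometry to anticipate the geometry near the optimum. Under their assumption, adding one lagged covariance makes this anticipation exact and global. The same rigidity makes the assumption demanding. It rules out identifiability for all but very coarse features, and for almost every initial distribution it forces the features to resolve every steerable state. An explanation of function-space updates with small learnt feature maps will therefore need to treat misspecification directly.

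Our results concern finite MDPs in which Assumption 3.1 holds exactly. The finite-termination theorems count exact RL calls and do not count computation within the exponential family, which can be expensive. The lower bound concerns exact recovery and does not exclude fewer calls for an approximate solution. Theorem 3.3 uses the counting base measure, as in the original assumption. Finally, we have not optimised the dependence on $m$ in Theorem 6.3, and we do not claim that its residual can be minimised efficiently.

## A Extended Discussion

**A non-tabular example.** Run $N$ independent MDPs in parallel for $D$ steps, and then enter one absorbing state. Each component has $S_1$ states, $A_1$ actions, and an arbitrary positive kernel and initial distribution. The joint state includes the time.

Let $W$ be spanned by the indicator of the absorbing state and the indicators that component $i$ is at a given state-action pair at time $t$. Linear rewards are additive across components, so backward induction in (2) gives product policies. The occupancy at time $t$ is $(1-\gamma)\gamma^t$ times a product distribution, and the policy at the absorbing state is uniform. Hence $\log\rho^\theta\in W$, and Assumption 3.1 holds with any $\rho^\theta$ as the expert. There are $DS_1^N+1$ states and at most $NDS_1A_1$ features.

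## B Section 2 Details

**Fact B.1 (Soft RL).** If every state is reachable, $\rho^r$ is unique and positive, and satisfies (2) (Neu et al., 2017; Geist et al., 2019). The implicit function theorem, applied to the soft Bellman equation, shows that $V^r$, $\pi^r$ and $\rho^r$ are analytic in $r$. The derivative of $V^r$ in a direction $w$ is the ordinary value function of $w$ under $\pi^r$. By (2), the derivative of $\log\pi^r$ is the corresponding advantage function.

**Fact B.2 (Mean Parameters).** The conjugate $A^{\mathrm{conj}}$ is finite and lower semicontinuous on $C$. On $C^\circ$ it has gradient $\phi(x)$ and Hessian $F(\phi(x))^{-1}$. At a boundary point of $C$, its directional derivative towards any interior point is $-\infty$ (Wainwright and Jordan, 2008, Section 3; Rockafellar, 1970, Sections 23 and 26). Moreover,
$$\mathrm{KL}(q_{\phi(x)}\|\rho_E)=A^{\mathrm{conj}}(x)-\phi_E^\top x+A(\phi_E).\tag{6}$$

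**Fact B.3 (Duality).** For $\rho\in K$, direct substitution gives
$$\mathcal G(\theta)-\mathcal J(\rho)=\big[\mathbb E_{\rho^\theta}r_\theta+\mathcal H(\rho^\theta)-\mathbb E_\rho r_\theta-\mathcal H(\rho)\big]+\beta\,\mathrm{KL}(\rho\|q_{\phi_E-\theta/\beta}).$$
Both terms are nonnegative. Taking $\rho=\rho_E$ shows that the strictly convex function $\mathcal G$ is coercive. Its gradient is $x^\theta-\mu(\phi_E-\theta/\beta)$. Thus, when all $\rho^\theta$ belong to the family, $\theta^\star$ is the unique solution of $\rho^\theta=q_{\phi_E-\theta/\beta}$, and $q_{\phi^\star}$ maximises $\mathcal J$ over $K$.

We also use repeatedly that a real-analytic map on a connected open set either vanishes identically or vanishes only on a null set.

## C Section 3 Proofs

**Proof of Theorem 3.2.** Since $\rho_E>0$, every state is reachable. The component of $\log\rho^\theta$ orthogonal to $W$ is analytic in $\theta$ and vanishes on a set of positive measure. It therefore vanishes everywhere, so every $\rho^\theta$ belongs to the family.

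Let $O$ be the relative interior of $\mathcal F$. The relative interior of $K$ consists of the positive occupancies, and linear maps preserve relative interiors. Hence $O$ is the set of means of positive occupancies, and $O\subseteq C^\circ\cap L$.

For $x\in\mathcal F$, define
$$\bar h(x)=\max\{\mathcal H(\rho):\rho\in K,\ \mathbb E_\rho\psi=x\}.$$
This function is concave and upper semicontinuous. At $x\in O$ it has a supergradient $-\theta$. An occupancy attaining $\bar h(x)$ then maximises $\mathbb E_\rho r_\theta+\mathcal H(\rho)$ over $K$, so it equals $\rho^\theta$. It belongs to the family and has mean $x$. Therefore
$$q_{\phi(x)}=\rho^\theta\in K\quad\text{and}\quad h(x)=\bar h(x).\tag{7}$$

The set $O$ is nonempty and open in $L$. It is also closed in $C^\circ\cap L$. Indeed, suppose $x_i\in O$ converges to $x\in C^\circ$. Then $q_{\phi(x_i)}\to q_{\phi(x)}$. By (7), this limit is a positive element of the closed set $K$, so $x\in O$.

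Since $C^\circ\cap L$ is connected, $O=C^\circ\cap L$. Taking closures proves (1). Equation (7) and the definition of $L$ give (2). Finally, (3) follows from (7) and the uniqueness of $\rho^\theta$. ∎

The proof of Theorem 3.3 uses a standard monodromy argument.

**Lemma C.1 (Independent Logarithms).** *Let $\ell_1,\dots,\ell_N$ be pairwise non-proportional linear forms that are positive on the open orthant. Then $\log\ell_1(p),\dots,\log\ell_N(p)$ are algebraically independent over the rational functions of $p$.*

*Proof.* After clearing denominators, suppose that a polynomial $Q$ satisfies $Q(p,\log\ell(p))=0$ on the orthant. This identity persists under analytic continuation in the complement of the complex hyperplanes $\{\ell_i=0\}$. Each hyperplane has a point lying on none of the others. A loop around it near that point adds $2\pi\sqrt{-1}$ to $\log\ell_i$ and leaves the other logarithms unchanged. For each positive $p$, the polynomial $Q(p,\cdot)$ thus vanishes on a translate of $(2\pi\sqrt{-1}\,\mathbb Z)^N$. It is therefore zero. ∎

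**Proof of Theorem 3.3.** Let $\mathcal I$ be the span of the indicators of steerable states. We may assume $\mathcal I\ne0$. Put $Z^\pi=(I-\gamma P_\pi)^{-1}$. The strong Markov property gives $Z^\pi(s',s)=\eta_s^\pi(s')Z^\pi(s,s)$. For an initial distribution $p$,
$$\rho_\pi(s)=(1-\gamma)Z^\pi(s,s)\langle p,\eta_s^\pi\rangle .$$
We let $p$ range over the open orthant and define occupancies by the same formula.

For $u\in\mathbb R^{\mathcal S}$ and $t\in\mathbb R$, a superscript $tu$ refers to the soft-optimal policy of the reward $tu$. This policy does not depend on $p$, and $\pi^0$ is uniform. We have
$$\Lambda_{p,u}(t):=\log\frac{\rho^{tu}}{\rho^0}
=\underbrace{\log\frac{\pi^{tu}(a|s)Z^{tu}(s,s)}{\pi^0(a|s)Z^0(s,s)}}_{b_u(t)}
+\log\frac{\langle p,\eta_s^{tu}\rangle}{\langle p,\eta_s^0\rangle}.\tag{8}$$
The last term belongs to $\mathcal I$.

Let $E(p,u)$ be the span of $\{\Lambda_{p,u}(t):t\in\mathbb R\}$. Its dimension modulo $\mathcal I$ is a number $z(u)$ that does not depend on $p$. Put $z=\max_uz(u)$ and $N=z+\dim\mathcal I$. Then
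$$\dim E(p,u)\ge N\quad\Longrightarrow\quad\mathcal I\subseteq E(p,u).\tag{9}$$

*Step 1: some state reward moves all steerable states.* Fix a steerable $s$ and take $u=\mathbf 1_s$. Let $\pi^+$ and $\pi^-$ be limit points of $\pi^{tu}$ as $t\to+\infty$ and $t\to-\infty$. Since the entropy bonus is bounded, these policies respectively maximise and minimise the discounted number of visits to $s$, from every start state.

Consider following an arbitrary policy $\pi$ until $s$ is hit, and following $\pi^\pm$ afterwards. Comparing with $\pi^\pm$ and dividing by $Z^{\pi^\pm}(s,s)>0$ gives
$$\eta_s^{\pi^-}\le\eta_s^\pi\le\eta_s^{\pi^+}.$$
As $s$ is steerable, the outer vectors differ. Thus $t\mapsto\eta_s^{tu}$ is nonconstant.

By analyticity, the same is true for almost every $u$. Likewise $z(u)=z$ for almost every $u$, since this equality is witnessed by a nonzero minor at fixed times. Fix $u$ with both properties for all steerable states.

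*Step 2: the rank $N$ is attained.* By analyticity, we can choose $t_0=0,t_1,\dots,t_N$ such that:

- $b_u(t_1),\dots,b_u(t_z)$ are independent modulo $\mathcal I$;
- for each steerable $s$, the vectors $\eta_s^{t_iu}$, $0\le i\le N$, are distinct.

Every $\eta_s^\pi$ equals $1$ at $s$ and is at most $\gamma$ elsewhere. The forms $\ell_{i,s}(p)=\langle p,\eta_s^{t_iu}\rangle$, with $s$ steerable, are therefore pairwise non-proportional.

Express $\Lambda_{p,u}(t_1),\dots,\Lambda_{p,u}(t_N)$ as rows in the basis consisting of $b_u(t_1),\dots,b_u(t_z)$ and the steerable indicators. The first $z$ columns are constant in $p$, and their top block is the identity. Each remaining entry is a constant plus $\log\ell_{i,s}-\log\ell_{0,s}$. The determinant is a nonzero polynomial in these remaining entries. By Lemma C.1, it is nonzero for some $p$.

*Step 3: the assumption supplies a suitable reward.* The space $E(p,u)$ is also spanned by the Taylor coefficients of $\Lambda_{p,u}$ at $t=0$. By (8), these are polynomial in $u$, with coefficients that are rational in $p$ and regular on the orthant. Step 2 shows that some $N\times N$ minor $\Delta(p,u)$ of these coefficients is not identically zero.

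Now substitute
$$u_p(s)=\log\rho^0(s)=\log\big[(1-\gamma)Z^0(s,s)\big]+\log\langle p,\eta_s^0\rangle .$$
The forms $\langle p,\eta_s^0\rangle$, $s\in\mathcal S$, are pairwise non-proportional. By Lemma C.1, the analytic function $\Delta(p,u_p)$ is not identically zero. Hence (9) gives $\mathcal I\subseteq E(p,u_p)$ for almost every $p$. Rescaling $p$ adds a constant to $u_p$ and leaves $E(p,u_p)$ unchanged, so this also holds for almost every $p_0$ in the simplex. The exceptional set does not depend on the features.

Fix such a $p_0>0$, and suppose Assumption 3.1(B) holds. By analyticity it holds for all $\theta$. At $\theta=0$ it gives $u_{p_0}\in W$. Each $tu_{p_0}$ is then a linear reward plus a constant, so $E(p_0,u_{p_0})\subseteq W$. This proves (1).

*Step 4: all states are steerable.* Equation (2) gives
$$\log\rho^r(s,a)=r(s,a)+\gamma(PV^r)(s,a)-V^r(s)+\log\rho^r(s).\tag{10}$$
If $W\supseteq\mathbb R^{\mathcal S}+P\mathbb R^{\mathcal S}$, then (10) implies Assumption 3.1(B).

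Conversely, the assumption gives $\mathbb R^{\mathcal S}\subseteq W$ by (1). Equation (10) then gives $PV^u\in W$ for every state reward $u$. Differentiating at zero yields $PZ^0u\in W$ for every $u$. Since $Z^0$ is invertible, $P\mathbb R^{\mathcal S}\subseteq W$. ∎

**Proof of Proposition 3.4.** Make (1) homogeneous by multiplying $p_0(s')$ by the total mass of $\rho$. Let $c$ range over the values of $\rho'/\rho$, and let $\rho_{[c]}$ be the restriction of $\rho$ to the corresponding level set. Then $\sum_cc^t\rho_{[c]}$ solves the homogeneous equations for infinitely many $t$.

A nonzero real exponential sum has finitely many real zeros, so each $\rho_{[c]}$ solves the equations separately. Each therefore has positive mass at any state $s$ with $p_0(s)>0$. Their supports are disjoint, so there are at most $|\mathcal A|$ of them.

If $k=d$, every $q_\phi$ is an occupancy by Theorem 3.2. Apply the first part to $q_0$ and $q_w$, where $w$ separates the distinct feature vectors. ∎

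**Proof of Proposition 3.5.** Let $\Sigma=\partial x^\theta/\partial\theta$ at $\theta^\star$, and let $F=F(\phi^\star)$. Write $a_w$ for the advantage of $r_w$ under the optimal policy. Fact B.1 and the policy gradient theorem give
$$w'^\top\Sigma w=\mathbb E_{q_{\phi^\star}}[a_{w'}a_w].$$
If $\Sigma w=0$, then $a_w=0$, so $r_w$ is a shaping term and $w\in T^\perp$. Conversely, directions in $T^\perp$ do not change $x^\theta$. Thus $\ker\Sigma=T^\perp$.

The derivative of $\log\rho^\theta$ in direction $w$ is $a_w$ plus a function of the state. These two terms are orthogonal in $L^2(q_{\phi^\star})$. Since $\rho^\theta=q_{\phi(x^\theta)}$, the same derivative equals $(F^{-1}\Sigma w)^\top(\psi-\mu(\phi^\star))$. Taking second moments gives
$$\Sigma F^{-1}\Sigma\succeq\Sigma .$$
Every eigenvalue $\sigma\ge0$ of $F^{-1}\Sigma$ therefore satisfies $\sigma^2\ge\sigma$.

Since $\bar H=\Sigma+F/\beta$, we have $\beta H^{-1}\bar H=I+\beta F^{-1}\Sigma$, which proves the spectral claim. The Jacobian of (3) is $I-\epsilon(I+\beta F^{-1}\Sigma)$. For $\lambda\ge1+\beta$,
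$$\max\{|1-\epsilon|,|1-\epsilon\lambda|\}\ge\frac{\lambda-1}{\lambda+1}\ge\frac{\beta}{2+\beta}.\qquad∎$$

## D Section 4 Proofs

**Proof of Theorem 4.1.** By induction, $x_E\in L^{(i)}\subseteq L$. Using $\bar h$ and (6), extend $j$ to a finite upper semicontinuous concave function on $\mathcal F=C\cap L$. It attains a maximum on $C\cap L^{(i)}$.

This maximum cannot lie on the boundary of $C$. Moving from there towards $x_E$ decreases $\bar h$ at most linearly, by concavity, while $-A^{\mathrm{conj}}$ has slope $+\infty$. Strict concavity on $C^\circ\cap L$ makes the maximiser unique. The statements about policies and objective values follow from Theorem 3.2(2) and the nesting of the $L^{(i)}$.

By (6), $\nabla j(x^{(i)})=\nabla h(x^{(i)})+\theta^{(i)}$. Hence $x^{(i)}$ also maximises the concave function $h(x)+\theta^{(i)\top}x$ on $C^\circ\cap L^{(i)}$. If $x^{\theta^{(i)}}\in L^{(i)}$, Theorem 3.2(3) forces $x^{\theta^{(i)}}=x^{(i)}$. Then
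$$\rho^{\theta^{(i)}}=q_{\phi(x^{(i)})}=q_{\phi_E-\theta^{(i)}/\beta},$$
so $\theta^{(i)}=\theta^\star$ by Fact B.3, and the iteration stays there. Otherwise $\dim L^{(i+1)}=\dim L^{(i)}+1$. This can happen at most $k$ times. ∎

**Proof of Theorem 4.2.** The first-order condition in Theorem 3.2(3) states that $\nu(\theta):=\theta+\nabla h(x^\theta)$ lies in $T^\perp$. For $w\in T^\perp$ we have $\nu(\theta+w)=\nu(\theta)+w$, so the analytic map $\nu$ is onto $T^\perp$. The preimage of any proper subspace of $T^\perp$ is therefore null. Independent draws almost surely enlarge the span of the normals until it equals $T^\perp$.

Once $L=x_E+T$ is known, maximising $j$ over $C^\circ\cap L$ gives $\theta^\star$, as in the previous proof. Together with Theorem 4.1, this proves the bound for known $k$.

The analytic map $\theta\mapsto x^\theta$ is onto $C^\circ\cap L$. The same draws therefore almost surely enlarge the span of the vectors $x^\theta-x_E$ until it equals $T$. If $k$ is unknown, stop when either span first fails to grow. Almost surely this happens at call $\min\{k,d-k\}+1$, and that span is then complete. ∎

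**Proof of Theorem 4.3.** Let $y(\phi)$ be the feature expectation of the occupancy of $\pi_\phi$. The likelihood-ratio formula gives $Dy(\phi_E)=B$. Since $y$ takes values in $L$, the range of $\Pi$ is contained in $T$.

For $w\in T$ and small $t$, Theorem 3.2(2) gives $y(\phi(x_E+tw))=x_E+tw$. Differentiating yields $\Pi w=w$. Thus $\Pi$ is a projection onto $T$, and it determines $L$. The remaining claims follow from Theorem 3.2(3) and Fact B.3. ∎

## E Section 6 Proofs

**Proof of Theorem 6.1.**

*The instances.* Put $l=d-k-1$. There is one start state $s_0$, there are $l+1$ absorbing states, and there are $k+1$ actions. The features are the indicators of the pairs $(s_0,a)$ and of the absorbing states, with one indicator omitted. This gives $d$ features.

Let $E_1\subset\mathbb R^{k+1}$ and $E_2\subset\mathbb R^{l+1}$ be the zero-sum subspaces. Fix a positive non-uniform action distribution $\pi_E$, and let $p_E$ be uniform on the absorbing states. Draw a linear map $X:E_1\to E_2$ uniformly from a small open ball around zero, and set
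$$P(\cdot|s_0,a)=p_E+X(\mathbf 1_a-\pi_E)>0 .$$
Playing $\pi_E+\xi$ at $s_0$ leads to the distribution $p_E+X\xi$.

The expert plays $\pi_E$ at $s_0$ and uniformly elsewhere, so $\rho_E$ does not depend on $X$. Every linear reward induces a uniform policy at the absorbing states. Hence Assumption 3.1 holds, and the control dimension is $k$.

*Reduction to matrix-vector queries.* Suppose a reward has values $u$ at $s_0$ and $w$ at the absorbing states. Let $\bar w$ be the projection of $w$ onto $E_2$. The soft-optimal policy at $s_0$ is
$$\pi\propto\exp\Big(u+\frac{\gamma}{1-\gamma}X^\top\bar w\Big).$$
An RL call can thus be simulated by the query $X^\top\bar w$, followed by the query $X(\pi-\pi_E)$.

Fix the algorithm's random seed. Let $U\subseteq E_1$ and $N\subseteq E_2$ be the spans of the vectors queried so far. With fewer than $\min\{k,l\}$ calls, both remain proper subspaces. Each query is linear in $X$ and is determined by earlier answers. By induction, the conditional law of $X$ is uniform on a slice of the ball, whose tangent space is
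$$\{Y:YU=0,\ Y^\top N=0\}.$$
This space contains $cb^\top$ for all $b\in U^\perp$ and $c\in N^\perp$.

*Sensitivity of the optimum.* The optimal policy at $s_0$ is $\pi_E+\xi$, where $\xi$ minimises $f_1(\xi)+f_2(X\xi)$ with
$$\begin{aligned}
f_1(\xi)&=(1-\gamma)\Big[\sum_a(\pi_E+\xi)_a\log(\pi_E+\xi)_a+\beta\,\mathrm{KL}(\pi_E+\xi\|\pi_E)\Big],\\
f_2(y)&=\beta\gamma\,\mathrm{KL}(p_E+y\|p_E).
\end{aligned}$$
Derivatives are taken within $E_1$ and $E_2$, where the Hessians $F_1,F_2$ are positive definite. The optimality conditions are
$$\nabla f_1(\xi)=X^\top v,\qquad v=-\nabla f_2(X\xi).$$
By the implicit function theorem, $\xi$ and $v$ are analytic in $X$. Their derivatives in a direction $Y$ satisfy
$$M_1\dot\xi=Y^\top v-X^\top F_2Y\xi,\qquad M_2\dot v=-Y\xi-XF_1^{-1}Y^\top v,\tag{11}$$
where $M_1=F_1+X^\top F_2X\succ0$ and $M_2=F_2^{-1}+XF_1^{-1}X^\top\succ0$.

*Claim: after every query, almost surely $\xi\notin U$ and $v\notin N$.* Initially both spans are zero. We have $\xi\ne0$, since $\nabla f_1(0)\ne0$ and $\nabla f_2(0)=0$. If $v=0$, then $\xi$ is the fixed nonzero minimiser of $f_1$ and $X\xi=0$. This event is null.

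Suppose the next query enlarges $U$ to a proper subspace $U'$. By analyticity, the event $\xi\in U'$ is either null or holds on the whole current slice. Assume the latter. By the induction hypothesis, the slice contains a point with $v\notin N$. At this point, choose $0\ne b\in U'^\perp$ and $c\in N^\perp$ with $c^\top v\ne0$. The direction $Y=cb^\top$ is tangent to the slice, and $Y\xi=0$. Equation (11) gives
$$b^\top\dot\xi=(c^\top v)\,b^\top M_1^{-1}b\ne0 .$$
This contradicts $\xi\in U'$ on the whole slice.

Suppose instead that the query enlarges $N$ to a proper subspace $N'$, and that $v\in N'$ on the whole slice. At a point with $\xi\notin U$, choose $0\ne c\in N'^\perp$ and $b\in U^\perp$ with $b^\top\xi\ne0$. For $Y=cb^\top$ we have $Y^\top v=0$, so
$$c^\top\dot v=-(b^\top\xi)\,c^\top M_2^{-1}c\ne0 .$$
This is again a contradiction, and the claim follows.

*Conclusion.* An output $\theta$ determines $q_{\phi_E-\theta/\beta}$, and hence candidate values $\hat\xi,\hat y$ for $\xi,X\xi$. Success requires $\xi=\hat\xi$ and $X\hat\xi=\hat y$. If $\hat\xi\in U$, the first event is null by the claim. Otherwise, choose $b\in U^\perp$ with $b^\top\hat\xi\ne0$, and $0\ne c\in N^\perp$. The direction $cb^\top$ shows that $X\hat\xi$ is a nonconstant affine function on the final slice, so the second event is null. Averaging over the seed completes the proof. ∎

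**Proof of Theorem 6.3.**

*Concentration.* Each summand of $B_n$ has mean $B$ and Frobenius norm at most $b=2/(1-\gamma)$. Thus $\mathbb E\|B_n-B\|_F\le b/\sqrt n$, and replacing one sample changes this norm by at most $2b/n$. McDiarmid's inequality gives $\|B_n-B\|\le\varepsilon_n$ with probability at least $1-\alpha$. On this event,
$$\delta:=\|\Pi_n-\Pi\|\le\varepsilon_n/m<m/4 .$$

*Bounds on $g$.* Since $\|\psi\|\le1$, we have $F\preceq I$ and $m\le1$. Differentiating $j$ gives
$$g(\phi)=-F(\phi)^{-1}c(\phi)-\beta(\phi-\phi_E),\qquad c(\phi)=\mathrm{Cov}_{q_\phi}\big(\psi,\log(|\mathcal A|\pi_\phi)\big).$$
On the ball of radius $R$, we have $|\log(|\mathcal A|\pi_\phi)|\le2R$, so $\|c\|\le2R$. The derivative of $c$ is a mixed third central moment bounded by $4R$, plus a covariance bounded by $1$. Similarly, $\|DF\|\le2$. Consequently, on this ball,
$$\|g\|\le\frac{2R}{m}+2\beta R\le\Gamma,\qquad \|Dg\|\le\frac{4R}{m^2}+\frac{5R}{m}+\beta\le\Gamma .$$

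*The residual.* These bounds imply $|e_{\Pi_n}-e_\Pi|\le\delta$ on the ball. Since $\mu(\phi^\star)\in L$ and $g(\phi^\star)\perp T$, Theorem 4.3 gives $e_\Pi(\phi^\star)=0$. Hence $e_\Pi(\phi_n)\le2\delta$.

The point $\tilde x=x_E+\Pi(\mu(\phi_n)-x_E)$ therefore lies in $L$ and is within $4\delta$ of $\mu(\phi_n)$. On the unit sphere around $\phi_n$, the function $A(\phi)-\phi^\top\tilde x$ has outward derivative at least $m-4\delta>0$. It has an interior minimiser $\tilde\phi$, which satisfies
$$\mu(\tilde\phi)=\tilde x,\qquad\|\tilde\phi-\phi_n\|\le4\delta/m .$$

*The error.* By Theorem 3.2(3) and $F^{-1}\succeq I$, the function $j$ is $\beta$-strongly concave on $C^\circ\cap L$. Put $w=\mu(\phi^\star)-\tilde x$, so that $w=\Pi w$. Then
$$\begin{aligned}
\beta\|w\|^2\le\langle g(\tilde\phi),w\rangle
&=\langle\Pi^\top g(\phi_n),w\rangle+\langle g(\tilde\phi)-g(\phi_n),w\rangle\\
&\le\frac{6\Gamma\delta}{m}\|w\| .
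\end{aligned}$$
Finally,
$$\|\theta_n-\theta^\star\|=\beta\|\phi_n-\phi^\star\|\le\frac{\beta(\|w\|+4\delta)}{m}\le\frac{7\Gamma\delta}{m^2}\le\frac{63R(1+\beta)}{m^5}\,\varepsilon_n .\qquad∎$$
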